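# On the discrete lot-sizing and scheduling problem with set-ups, inventory bounds and monotone costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the single-item discrete lot-sizing and scheduling problem (unit capacity, 0–1 demands, $T$ periods), extended by set-up costs and upper bounds on the stock. We give valid inequalities in the original variables, separable in $O(T^2)$ time, that solve this problem whenever the Wagner–Whitin property holds both for the unit costs and for the sums of unit and set-up costs. Start-up costs are arbitrary. Without inventory bounds, $O(T^2)$ known inequalities suffice. The theorem of van Eijl and van Hoesel is a special case.

*Keywords:* Lot-sizing; Set-ups and start-ups; Inventory bounds; Polyhedral combinatorics

## 1. Introduction

Strong formulations of multi-item lot-sizing problems are usually assembled from linear descriptions of single-item models (see [12]). Such a description can be useful without being complete, provided that it is exact for a natural class of costs. The standard class is that of Wagner–Whitin costs: the unit production costs $p_t$ and inventory costs $h_t$ satisfy $p_t+h_t\ge p_{t+1}$. Pochet and Wolsey [8] give exact descriptions for this class in models that have start-ups or a constant capacity, but not both.

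The discrete lot-sizing and scheduling problem (DLSP) has both features. Van Eijl and van Hoesel [10] prove that $O(T^2)$ inequalities, adapted from Constantino [4], solve DLSP under Wagner–Whitin costs. In their model the stock is unlimited, and the machine loses its set-up as soon as it stops producing. In the more general model of Magnanti and Vachani [7], the machine may stay set up, at a cost, while it is idle. Valid inequalities and facets for models of this kind appear in [5–7], but we know of no counterpart of the theorem of [10]. Dynamic programming yields tight formulations with $O(T^2)$ additional variables, as in van Hoesel and Kolen [11]. Our concern is with the original variables.

In this paper we extend the theorem of [10] to the model with set-ups and arbitrary integer upper bounds on the stock. We assume Wagner–Whitin costs, and that the Wagner–Whitin property persists when the set-up costs are added to the production costs. The latter is automatic if the set-up costs are constant or nonincreasing, an assumption also used by Pochet and Wolsey [9] in a model without start-ups. The result remains true when the number of start-ups in any collection of time intervals is bounded (see [1] for a cardinality constraint in uncapacitated lot-sizing). As in [10], the capacity is one unit and the demands are zero or one; fractional demands are not treated.

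Section 2 contains the model, the inequalities and the theorems. The proofs in Section 3 do not rely on [10].

## 2. The DLSP with set-ups and inventory bounds

There are $T$ periods, and period $t$ has demand $d_t\in\{0,1\}$. The binary variables $x_t$, $z_t$ and $y_t$ indicate production, a set-up and a start-up in period $t$. Their costs are $c_t$, $q_t$ and $f_t$, where $c_t=p_t+h_t+\dots+h_T$ absorbs the inventory costs. The stock at the end of period $t$ may not exceed $u_t\in\mathbb Z_+\cup\{\infty\}$, and $u_T=0$. We say that there are *no inventory bounds* if $u_t=\infty$ for all $t<T$.

For any vector we abbreviate $x_i+\dots+x_j$ to $x_{i,j}$, empty sums being zero, and we put $D_t=d_{1,t}$. The problem is

$$\text{(DLSP-S)}\qquad \min\ \sum_{t=1}^T(f_ty_t+q_tz_t+c_tx_t)\tag{1}$$

subject to, for $1\le t\le T$,

$$D_t\le x_{1,t}\le D_t+u_t,\tag{2}$$

$$x_t\le z_t,\tag{3}$$

$$z_t\le z_{t-1}+y_t\qquad(z_0=0),\tag{4}$$

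$$x_t,y_t,z_t\in\{0,1\}.\tag{5}$$

DLSP is the case with $z=x$, $q=0$ and no inventory bounds. We call the costs *monotone* if

$$c_t\ge c_{t+1}\quad\text{and}\quad c_t+q_t\ge c_{t+1}+q_{t+1}\qquad(1\le t<T).\tag{6}$$

No condition is placed on $f$, or on the sign of any cost.

Let $n=D_T$, $N=T-n$ and $\delta_t=t-D_t$. The periods with demand are $s_1<\dots<s_n$, and those without demand are $v_1<\dots<v_N$. Thus $v_b=b+D_{v_b}$, and $v_b\le t$ if and only if $b\le\delta_t$. We put $s_{n+1}=T+1$ and introduce the constant $y_{T+1}=1$.

A 0–1 vector $x$ with $x_{1,T}=n$ has exactly $N$ periods $e_1<\dots<e_N$ without production. We call them *holes*, and we call $k_b=x_{1,e_b}=e_b-b$ the *level* of hole $b$. A hole is *idle* if the machine is set up in that period, and *off* otherwise. The numbers of off periods and of idle periods up to period $t$ are

$$O_t=t-z_{1,t},\qquad W_t=z_{1,t}-x_{1,t}.$$

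We use these expressions for fractional points too. For $1\le b\le N$ and integer $k$, define

$$\kappa_b=\min\{D_t+u_t:\ 1\le t\le T,\ \delta_t-u_t\ge b\},$$

$$Y(b,k)=\sum\{y_\tau:\ v_b<\tau\le T+1,\ D_{\tau-1}\le k\},$$

$$\mu_b=\min\{1,Y(b,\kappa_b)\}.$$

The numbers $\kappa_b$ are nondecreasing in $b$ and satisfy $D_{v_b}\le\kappa_b\le n$. For $0\le k\le n$ we have $Y(b,k)=y_{v_b+1,s_{k+1}}$. Finally, for $0\le l\le T$ and $0\le a\le N$, let

$$\Phi(l,a)=\sum_{b=a+1}^N Y(b,l-b)=\sum_{\tau=1}^{T+1}y_\tau\bigl(\min\{\delta_{\tau-1},\,l-D_{\tau-1}\}-a\bigr)^+.\tag{7}$$

The second expression follows by counting the indices $b$ for which $y_\tau$ occurs in $Y(b,l-b)$.

**Lemma 1.** *Every feasible solution of DLSP-S satisfies*

$$x_{1,t}+z_{t+1,l}+\sum_{b=\delta_t+1}^{N}\min\{1,\,Y(b,\kappa_b),\,Y(b,l-b)\}\ \ge\ D_t+l-t\qquad(0\le t\le l\le T)\tag{8}$$

*and*

$$x_{1,t}+\sum_{i=1}^j\bigl(z_{t+i}+y_{t+i+1,s_{D_t+i}}\bigr)\ \ge\ D_t+j\qquad(0\le t\le T,\ 0\le j\le n-D_t).\tag{9}$$

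*Moreover, for every feasible solution there is a vector $m\in\mathbb R^N$ such that*

$$0\le m_b\le\mu_b\qquad(1\le b\le N),\tag{10}$$

$$W_t+m_{1,\delta_t}\le\delta_t\qquad(0\le t\le T),\tag{11}$$

$$O_l\le m_{1,a}+\Phi(l,a)\qquad(0\le l\le T,\ 0\le a\le N).\tag{12}$$

Each constraint (8) stands for the linear inequalities obtained by selecting one term from every minimum. They can be separated in $O(T^2)$ time: once the partial sums of $x,y,z$ are known, each minimum takes constant time, and for fixed $l$ one pass evaluates the sums for all $t$. Inequalities (9) are Constantino's interval left supermodular inequalities [4,5] for unit capacity and 0–1 demands. System (10)–(12) is linear, with $N\le T$ additional variables and $O(T^2)$ constraints.

The idea behind (8) is best seen in the equivalent form

$$W_t+O_l\le\delta_t+\sum_{b>\delta_t}\min\{\mu_b,Y(b,l-b)\}.\tag{13}$$

The left-hand side counts distinct holes. Each of the first $\delta_t$ holes contributes at most one. A later hole contributes only if it is off and occurs by period $l$, and then a start-up must follow before the stock runs out.

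**Proof of Lemma 1.** We first show that a 0–1 vector $x$ with $x_{1,T}=n$ satisfies (2) if and only if

$$D_{v_b}\le k_b\le\kappa_b\qquad(1\le b\le N).\tag{14}$$

The lower bounds in (2) say that for each $t$ at most $\delta_t$ holes occur up to period $t$. This means $e_b\ge v_b$, that is, $k_b\ge D_{v_b}$, for all $b$.

Suppose that the upper bounds in (2) hold and that $\delta_t-u_t\ge b$. Then at least $b$ holes occur up to period $t$, so $k_b\le x_{1,t}\le D_t+u_t$. Hence $k_b\le\kappa_b$. Conversely, suppose that $k_b\le\kappa_b$ for all $b$, and fix $t$. If $\delta_t-u_t\le0$, then $x_{1,t}\le t\le D_t+u_t$. Otherwise put $b=\delta_t-u_t$. Then $e_b\le b+D_t+u_t=t$, and so $x_{1,t}\le t-b=D_t+u_t$. This proves the equivalence.

Now take a feasible solution. Set $m_b=1$ if hole $b$ is off, and $m_b=0$ otherwise. We claim that $m_b\le Y(b,k_b)$. If $k_b=n$, the right-hand side contains $y_{T+1}$. If $k_b<n$, there is production in $(e_b,s_{k_b+1}]$. If hole $b$ is off, (3) and (4) then force a start-up in this interval, and $e_b\ge v_b$. The claim follows.

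Since $Y(b,k)$ is nondecreasing in $k$, we obtain (10), and also $m_b\le Y(b,l-b)$ whenever $e_b\le l$. Furthermore,

$$W_t=\sum_{b:\,e_b\le t}(1-m_b)\le\sum_{b\le\delta_t}(1-m_b),$$

$$O_l=\sum_{b:\,e_b\le l}m_b\le m_{1,a}+\sum_{b>a}\min\{\mu_b,Y(b,l-b)\}.$$

These relations give (11) and (12). Adding them with $a=\delta_t$ gives (13), and hence (8).

Finally, let $l=t+j$ with $0\le j\le n-D_t$. The variable $y_\tau$ occurs in the $i$th term of (9) if and only if $D_{\tau-1}-D_t<i\le\tau-1-t$. Counting these $i\in\{1,\dots,j\}$ and comparing with (7), we see that (9) is the same inequality as

$$W_t+O_l\le\delta_t+\Phi(l,\delta_t),\tag{15}$$

which follows from (13). □

We consider three strengthenings of the LP-relaxation of (1)–(5):

- R1 is obtained by adding (8).
- R2 is obtained by adding the variables $m$ and the constraints (10)–(12).
- R3 is obtained by adding (9). It is considered *only when there are no inventory bounds*.

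By *side constraints* we mean any collection of constraints $\beta\le y_{i,j}\le\gamma$, with $1\le i\le j\le T$ and $\beta,\gamma$ integer, possibly together with the equations $z=x$.

**Theorem 2.** *For monotone costs, R1 and R2 have the same optimal value as DLSP-S. If there are no inventory bounds, so has R3. These statements remain true when the same side constraints are added to DLSP-S and to its relaxations.*

With side constraints, an infeasible problem is understood to have value $+\infty$. Under strict monotonicity the whole optimal face is integral.

**Theorem 3.** *If all inequalities in (6) are strict, then in each case of Theorem 2 the $(x,y,z)$-part of every optimal solution of the relaxation is a convex combination of optimal solutions of the integer problem.*

Taking R3 with $q=0$ and $z=x$ gives Theorems 2 and 3 of [10]. (The range of $t$ printed in [10, Lemma 1] starts at 1. The value $t=0$ must be included, and the proof given there uses it.)

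Neither half of (6) can be omitted. Let $d=(0,0,1)$ and $f=(0,1,0)$, with no inventory bounds. Every feasible solution satisfies $z_1+y_2+x_3\ge1$. The points

$$x=(\tfrac12,\tfrac12,0),\qquad y=(\tfrac12,0,\tfrac12),\qquad z=(\tfrac12,\tfrac12,\zeta),\qquad\zeta\in\{0,1\},$$

are feasible for R3, and hence for R1 and R2 (see the end of Section 3).

- If $c=0$ and $q=(1,0,1)$, only the second half of (6) fails. The point with $\zeta=0$ costs $\frac12$, while every integer solution costs at least 1.
- If $c=(0,0,1)$ and $q=(1,0,-1)$, only the first half fails. The point with $\zeta=1$ costs $-\frac12$, while every integer solution costs at least 0.

Inventory bounds do require more than (9). Let $d=(0,0,0,1,1)$, $u_t=1$ for $t<5$, $c=0$, $q_t=1$ for all $t$, and $f=(0,4,4,4,4)$. The second unit cannot be produced before period 4, so every feasible solution costs at least 4. Now take $y=(1,0,0,0,0)$ and average the plan $x=z=(1,1,0,0,0)$ with the plan $x=(0,0,0,1,1)$, $z=(1,1,1,1,1)$. The average satisfies (2)–(4) and (9), and costs $\frac72$.

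## 3. Proof of the theorems

Throughout this section, $(x,y,z)$ is a feasible point of R1, R2 or R3. We show that it is dominated by a convex combination of integer solutions, in a sense that does not depend on the costs.

The proof has two steps. First, we construct a solution $m$ of (10)–(12) for which $y_{1,v_b}+m_b$ is nondecreasing in $b$ (Lemmas 4 and 5). The number $m_b$ will be the probability that hole $b$ is off. Second, we round $y$ and $m$ together (Lemma 6). The rounding uses one common random shift of the partial sums. This device is standard; see [3], and [2] for a related decomposition in scheduling with wake-up costs.

We begin with a property shared by the three relaxations. Note that $O_t$ and $W_t$ are nondecreasing in $t$.

**Lemma 4.** *For $0\le t,l\le T$ and $\delta_t\le a\le N$,*

$$W_t+O_l\le\delta_t+\mu_{\delta_t+1,a}+\Phi(l,a).\tag{16}$$

**Proof.** If $l\le t$, then (2) gives $W_t+O_l\le W_t+O_t=t-x_{1,t}\le\delta_t$, which suffices. So let $l>t$. For R1, (16) follows from (13). For R2, add (11) and (12) and use (10).

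For R3 we have $\kappa_b=n$, and hence $\mu_b=1$, for all $b$. Choose $t'\ge t$ with $\delta_{t'}=a$. As $W_t\le W_{t'}$, it is enough to show that

$$W_{t'}+O_l\le a+\Phi(l,a).$$

For $l\le t'$ this was proved above. For $t'\le l\le a+n$ it is (15), that is, (9). If $l>a+n$, then $O_l\le O_{a+n}+(l-a-n)$. Also $\Phi(l,a)\ge\Phi(a+n,a)+(l-a-n)$, because in (7) the coefficient of $y_{T+1}$ grows by $l-a-n$ and no coefficient decreases. So this case follows from the case $l=a+n$. □

**Lemma 5.** *There is a vector $m$ satisfying (10)–(12) such that $m_{1,N}=O_T$ and the numbers*

$$G_b=y_{1,v_b}+m_b$$

*are nondecreasing in $b$.*

**Proof.** For $0\le a\le N$ put

$$L_a=\max_{0\le l\le T}\{O_l-\Phi(l,a)\}.$$

Then $L_a$ is nondecreasing in $a$, $L_0\ge O_0-\Phi(0,0)=0$, and $L_N=O_T$. Define

$$M_N=L_N,\qquad M_{b-1}=\max\{L_{b-1},\,M_b-\mu_b\},\qquad m_b=M_b-M_{b-1}\qquad(b=N,\dots,1).$$

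Since $L_{b-1}\le L_b\le M_b$, we have $0\le m_b\le\mu_b$, which is (10). Unfolding the recursion gives

$$M_a=\max_{a\le a'\le N}\{L_{a'}-\mu_{a+1,a'}\}.$$

By Lemma 4, therefore, $M_{\delta_t}\le\delta_t-W_t$ for all $t$. Taking $t=0$ shows that $M_0=0$, so $M_a=m_{1,a}$. Hence (11) holds, (12) holds because $M_a\ge L_a$, and $m_{1,N}=O_T$.

It remains to prove that $G$ is nondecreasing. Suppose that $G_b>G_{b+1}$ for some $b<N$, that is,

$$m_b-m_{b+1}>\eta,\qquad\text{where }\eta=y_{v_b+1,v_{b+1}}\ge0.\tag{17}$$

*Part 1: a constraint (12) with $a=b$ is tight.* The numbers

$$y_{1,v_i}+\mu_i=\min\{y_{1,v_i}+1,\ y_{1,s_{\kappa_i+1}}\}$$

are nondecreasing in $i$. Thus

$$G_{b+1}<G_b\le y_{1,v_b}+\mu_b\le y_{1,v_{b+1}}+\mu_{b+1},$$

so $m_{b+1}<\mu_{b+1}$. The recursion now gives $M_b=L_b$. Hence, for some $l$,

$$O_l=M_b+\Phi(l,b).\tag{18}$$

*Part 2: $v_b\le l<T$.* Comparing (18) with (12) for $(l,b-1)$ and for $(l,b+1)$, we get

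$$m_b\le Y(b,l-b),\qquad Y(b+1,l-b-1)\le m_{b+1}.$$

By (17), $Y(b,l-b)>\eta$, so $Y(b,l-b)$ contains a term $y_\tau$ with $\tau>v_{b+1}$. Therefore $l-b\ge D_{v_{b+1}}$, which gives $l\ge v_{b+1}-1\ge v_b$.

By (17) again, $m_{b+1}<1$, so $Y(b+1,l-b-1)$ does not contain $y_{T+1}$. Therefore $l-b-1<n$, which gives $l\le n+b<T$.

*Part 3: the contradiction.* Add the constraints (12) for $(l-1,b-1)$ and $(l+1,b+1)$, and subtract twice (18). The result is

$$z_l-z_{l+1}\le m_{b+1}-m_b+\Delta,\tag{19}$$

where

$$\Delta=\Phi(l-1,b-1)-2\Phi(l,b)+\Phi(l+1,b+1).$$

To bound $\Delta$, fix $\tau$ and put $k=l-b$, $r=\delta_{\tau-1}$ and $g=k-D_{\tau-1}$. By (7), the coefficient of $y_\tau$ in $\Phi(a+k,a)$ is $(\min\{r-a,g\})^+$. Write $[\,\cdot\,]$ for the indicator of a statement.

If $g\ge0$, this coefficient equals $(r-a)^+-(r-g-a)^+$. Since $r-g=\tau-1-k$, its second difference at $a=b$ is

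$$[r=b]-[\tau=l+1].$$

If $g<0$, the coefficient is zero for every $a$. In that case $\tau\ne l+1$, because $\tau=l+1$ gives $g=\delta_l-b\ge0$ by Part 2.

In both cases the coefficient of $y_\tau$ in $\Delta$ is at most $[\delta_{\tau-1}=b]-[\tau=l+1]$. As $\delta_{\tau-1}=b$ means $v_b<\tau\le v_{b+1}$, we obtain $\Delta\le\eta-y_{l+1}$. Now (19) and (4) give

$$m_b-m_{b+1}\le\eta+(z_{l+1}-z_l-y_{l+1})\le\eta,$$

contradicting (17). □

**Lemma 6.** *There is a random feasible solution $(x',y',z')$ of DLSP-S, with associated counts $O'_t$ and $W'_t$, such that*

(a) *$\mathbb E\,y'=y$, and always $\lfloor y_{i,j}\rfloor\le y'_{i,j}\le\lceil y_{i,j}\rceil$ for $1\le i\le j\le T$;*

(b) *$\mathbb E\,W'_t\ge W_t$ and $\mathbb E\,O'_t\ge O_t$ for all $t$, with equality for $t=T$.*

**Proof.** Let $m$ and $G$ be as in Lemma 5. Choose $\alpha$ uniformly from $(0,1]$ and let $\Gamma=\{\alpha,\alpha+1,\alpha+2,\dots\}$. A half-open subinterval of $(0,\infty)$ of length $\ell\le1$ contains at most one point of $\Gamma$, and it contains one with probability $\ell$. Put

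$$y'_t=\bigl|\Gamma\cap(y_{1,t-1},\,y_{1,t}]\bigr|\qquad(1\le t\le T).$$

Then $y'$ is binary and satisfies (a).

For $0<\lambda\le y_{1,T+1}$, let $\tau(\lambda)$ be the index $\tau$ with $y_{1,\tau-1}<\lambda\le y_{1,\tau}$. If $\lambda>y_{1,v_b}$, then $\tau(\lambda)>v_b$, and by the definition of $Y$,

$$D_{\tau(\lambda)-1}\le k\quad\Longleftrightarrow\quad\lambda\le y_{1,v_b}+Y(b,k).\tag{20}$$

For each $b$ consider the interval $I_b=(y_{1,v_b},G_b]$. It has length $m_b\le1$ and lies in $(0,y_{1,T+1}]$.

- If $I_b$ contains a point $\lambda_b$ of $\Gamma$, declare hole $b$ off, and put $\tau_b=\tau(\lambda_b)$ and $k_b=D_{\tau_b-1}$.
- Otherwise declare hole $b$ idle, and put $k_b=D_{v_b}$.

In both cases put $e_b=b+k_b$. By (10) and (20), the numbers $k_b$ satisfy (14).

*Part 1: feasibility.* If hole $b$ is off, then $\delta_{\tau_b-1}\ge b$, and there are two possibilities.

(i) $\delta_{\tau_b-1}>b$. Then $b<N$ and $\tau_b>v_{b+1}$, so

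$$y_{1,v_{b+1}}<\lambda_b\le G_b\le G_{b+1}.$$

Hence hole $b+1$ is off with $\lambda_{b+1}=\lambda_b$. In particular $k_{b+1}=k_b$ and $e_{b+1}=e_b+1$.

(ii) $\delta_{\tau_b-1}=b$. Then $e_b=\tau_b-1$. If $b<N$, we also have $\tau_b\le v_{b+1}$, so $k_b\le D_{v_{b+1}}\le k_{b+1}$.

If hole $b<N$ is idle, then $k_b=D_{v_b}\le k_{b+1}$ as well. So the $k_b$ are nondecreasing, and $1\le e_1<\dots<e_N\le T$.

Let $x'_t=0$ exactly when $t$ is one of the $e_b$. Let $z'_t=0$ exactly when $t=e_b$ for a hole $b$ that is off. Then (3) and (5) hold, and (2) follows from (14).

To check (4) for $t\ge2$, suppose that $z'_{t-1}=0$. Then $t-1=e_b$ for a hole $b$ that is off. In case (i) we have $z'_t=0$. In case (ii) we have $t=\tau_b$, so $y'_t=1$.

To check (4) for $t=1$, suppose that $y'_1=0$, that is, $\alpha>y_1$. Then $x_1\le z_1\le y_1<1$, so $d_1=0$ and $v_1=1$. Constraints (12) with $l=1$ and $a=0,1$ read $1-z_1\le Y(1,0)$ and $1-z_1\le m_1$. Hence

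$$y_1<\alpha\le1\le y_1+\min\{m_1,Y(1,0)\}.$$

So hole 1 is off, and $k_1=0$ by (20). Thus $e_1=1$ and $z'_1=0$.

*Part 2: proof of (b).* Hole $b$ is idle with probability $1-m_b$, and in that event $e_b=v_b$. By (11),

$$\mathbb E\,W'_t=\delta_t-m_{1,\delta_t}\ge W_t.$$

Next fix $l$. By (20), the probability that hole $b$ is off and $e_b\le l$ equals $\min\{m_b,Y(b,l-b)\}$. Put

$$P_b=\sum\{y_\tau:\ 1\le\tau\le T+1,\ D_{\tau-1}\le l-b\},$$

so that $Y(b,l-b)=(P_b-y_{1,v_b})^+$. The numbers $P_b$ are nonincreasing and the numbers $G_b$ are nondecreasing. Hence there is an $a\in\{0,\dots,N\}$ such that $P_b\ge G_b$ exactly when $b\le a$. The above minimum equals $m_b$ for $b\le a$, and it equals $Y(b,l-b)$ for $b>a$. By (12),

$$\mathbb E\,O'_l=m_{1,a}+\Phi(l,a)\ge O_l.$$

Finally, $\mathbb E\,O'_T=m_{1,N}=O_T$. Since $W'_T+O'_T=N=W_T+O_T$, we also have $\mathbb E\,W'_T=W_T$. □

**Proof of Theorems 2 and 3.** By Lemma 1, each of the linear programs is a relaxation of the integer problem. Let $(x,y,z)$ be a feasible point of one of them, and let $(x',y',z')$ be as in Lemma 6.

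Side constraints satisfied by $(x,y,z)$ are inherited by $(x',y',z')$. For bounds on $y_{i,j}$ this follows from (a). If $z=x$, then $\mathbb E\,W'_T=W_T=0$, so $z'=x'$ with probability one.

Denote the objective function (1) by $F$, and write

$$q_tz_t+c_tx_t=(c_t+q_t)z_t-c_t(z_t-x_t).$$

Summation by parts, together with $\mathbb E\,y'=y$ and the equalities for $t=T$ in (b), gives

$$\begin{aligned}F(x,y,z)-\mathbb E\,F(x',y',z')={}&\sum_{t=1}^{T-1}(c_t+q_t-c_{t+1}-q_{t+1})\,(\mathbb E\,O'_t-O_t)\\&+\sum_{t=1}^{T-1}(c_t-c_{t+1})\,(\mathbb E\,W'_t-W_t).\end{aligned}\tag{21}$$

For monotone costs every term on the right is nonnegative. Hence some feasible integer solution costs no more than $(x,y,z)$. This proves Theorem 2.

Now let $(x,y,z)$ be optimal, and let the inequalities in (6) be strict. The left-hand side of (21) is then zero, so every solution $(x',y',z')$ that occurs with positive probability is optimal. Moreover, $\mathbb E\,O'_t=O_t$ and $\mathbb E\,W'_t=W_t$ for all $t$. These quantities determine $z$ and $x$ affinely, so $(x,y,z)=\mathbb E\,(x',y',z')$. This proves Theorem 3. □

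The proof also shows that R1, R2 and, in the absence of inventory bounds, R3 have the same feasible points $(x,y,z)$. A point of any one of them extends to a point of R2 by Lemma 5. It satisfies (13) as well: every rounded solution does so, the right-hand side of (13) is concave in $y$, and Lemma 6 allows us to take expectations. Hence it satisfies both (8) and (9).
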